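# Finite-sample Hardness of Off-policy Value Evaluation: Between the Tree and DAG Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Li (2016) gave two Cramér–Rao bounds for off-policy value evaluation: one for tree MDPs and a much smaller one for DAG MDPs. The second is known to be attainable asymptotically. We determine what replaces it at finite sample sizes when the behavior policy is known. Consider $n$ trajectories of length $H$, with $S$ states per step, occupancy ratios at most $C$, and action ratios at most $\tau\ge C$. Write $\bar S=\min\{S,n\}$. Up to universal constants, the minimax variance of unbiased estimators is

$$\frac Cn+\frac{\bar S}{n}\cdot\frac{C^2\tau^{H-2}}{n}.$$

This is the worst-case DAG bound plus a fraction $\bar S/n$ of the worst-case tree bound. For arbitrary estimators and unrestricted action ratios, the minimax mean squared error is of order

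$$\min\Big\{1,\ \frac Cn+\Big(\frac{C\bar S}{n\,((2\bar S)^{1/H}-1)}\Big)^2\Big\}$$

whenever $H$ is at most polynomial in $S$. One doubly robust estimator, with no tuning parameters, attains the first rate. The median of five copies of it attains the second.

## 1. Introduction

In off-policy value evaluation, trajectories logged under one policy are used to predict the return of another. Such predictions decide whether a new treatment rule or recommendation strategy is deployed. The logs usually cannot be enlarged, so we need to know what accuracy is possible with the data at hand.

Jiang and Li (2016) gave two lower bounds for unbiased estimators. When states are entire histories, their Theorem 2 involves products of importance ratios and can be exponential in the horizon. When histories merge into a directed acyclic graph (DAG), their Theorem 3 involves only ratios of occupancy probabilities. An estimator can exploit merging only where logged trajectories actually meet, and neither bound accounts for how often this happens.

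We give bounds that do. There are three contributions.

1. We find the minimax variance of unbiased estimators at every sample size, horizon and number of states (Theorems 1 and 3). It interpolates between the two Cramér–Rao (C-R) bounds.
2. We prove a lower bound for all estimators, biased or not (Theorem 4). For fixed $H$ and unrestricted action ratios, it adds a term $C\bar S^{1-1/H}/n$ to the error. With infinitely many states the optimal rate is therefore $n^{-1/H}$, even though the behavior policy is known and coverage is bounded.
3. We prove matching error bounds for a marginalized doubly robust estimator (Theorem 2 and Proposition 1). They need no minimum visitation probability or sample size, and they do not depend on the number of actions.

## 2. Related Work

The closest results concern attaining the DAG bound. Xie, Ma and Wang (2019) introduced the marginalized weights that we use and came within a factor $H$ of that bound. They also suggested combining these weights with doubly robust (DR) estimation. Kallus and Uehara (2020) proved that marginalized DR estimators are asymptotically efficient. Yin and Wang (2020) attained the DAG bound up to explicit lower-order terms, and Duan, Jia and Wang (2020) treated linear models.

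These finite-sample guarantees require $n$ to exceed the reciprocal of a smallest visitation probability, or an analogous conditioning quantity. No function of $S,H,C,\tau$ bounds that requirement. Where it holds, the result of Yin and Wang has the exact leading constant, which ours does not. Our results hold without it and identify the additional terms that then become unavoidable.

Minimax rates for bandits were studied by Li, Munos and Szepesvári (2015), Wang, Agarwal and Dudík (2017), and Ma et al. (2022). For a single step with unknown propensities, Zeng et al. (2024) proved a lower bound with a term $S/(n\log n)$, and Tan and Syrgkanis (2026) report a matching upper bound. That term disappears when the propensities are known. We show that dependence on $S$ returns in sequential problems. Jia et al. (2024) proved exponential hardness for trajectory data under value realizability and polynomial concentrability. Their result does not give the joint rate in $n$ and $S$.

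Our proofs borrow several ideas. Marginalized weights are viewed as conditional expectations by Rowland et al. (2020). Changing measure along one distinguished path is the spine method of Lyons, Pemantle and Peres (1995). Chatterjee and Diaconis (2018) analyze importance sampling by a truncation that appears only in the proof. We also use the standard devices of taking a median and of hiding a bit in a parity.

## 3. Background

### 3.1 Markov Decision Processes

A DAG MDP has disjoint countable layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set, and an initial distribution on $\mathcal S_1$. Given $(s_t,a_t)$, it draws a reward $r_t\ge0$ and a state $s_{t+1}\in\mathcal S_{t+1}$. Any discounting is absorbed into the rewards, which are scaled so that $\sum_t r_t\le1$ almost surely under every policy.

### 3.2 Off-policy Value Evaluation

The data are $n$ independent trajectories from a behavior policy $\pi_0$. We estimate the expected return $v$ of a target policy $\pi_1$. Both policies are Markov and known, and $\pi_0(a|s)>0$ whenever $\pi_1(a|s)>0$.

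**Notation.** Let $V$ be the value function of $\pi_1$, with $V=0$ on $\mathcal S_{H+1}$. Put $\rho_t=\pi_1(a_t|s_t)/\pi_0(a_t|s_t)$ and $\rho_{1:t}=\rho_1\cdots\rho_t$. The probabilities of visiting a state or state-action pair under $\pi_j$ are $P_j(s)$ and $P_j(s,a)$. Superscripts index trajectories. Expectations are under $\pi_0$ unless marked otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Definition 1.** Let $H\ge2$, $2\le C<\infty$ and $C\le\tau\le\infty$. The class $\mathcal M(S,H,C,\tau)$ consists of all DAG MDPs, together with policies $\pi_0,\pi_1$, such that:

- each layer has at most $S$ states, where $S=\infty$ is allowed;
- $P_1(s,a)\le C\,P_0(s,a)$ for all $s,a$;
- all action ratios $\pi_1(a|s)/\pi_0(a|s)$ are at most $\tau$.

An estimator may depend on the state and action sets and on both policies. It is *unbiased* if its mean is $v$ for every MDP on those sets, as is true of importance sampling and DR. Throughout,

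$$\bar S=\min\{S,n\},\qquad \Delta=\frac{C\bar S}{n\,\big((2\bar S)^{1/H}-1\big)}.$$

### 3.3 The Two Cramér–Rao Bounds

Written with intermediate rewards, the tree bound of Jiang and Li is

$$\frac1n\Big(\mathrm{Var}[V(s_1)]+\sum_{t=1}^H\mathbb E\big[\rho_{1:t}^2\,\mathrm{Var}(r_t+V(s_{t+1})\mid s_t,a_t)\big]\Big).$$

Their DAG bound has $P_1(s_t,a_t)/P_0(s_t,a_t)$ in place of $\rho_{1:t}$.

On our class, the law of total variance shows that the DAG bound is at most $C/n$. The tree expression is $O(C^2\tau^{H-2}/n)$, because $\mathbb E\rho_{1:t}^2=\mathbb E_{\pi_1}\rho_{1:t}$, $\rho_1\le C$ and $\mathbb E_{\pi_1}\rho_2\le C$. Both orders are attained: the first by the one-step problem in Section 5, and the second by the problem built for $n=1$ in the proof of Theorem 3.

## 4. A Marginalized DR Estimator

### 4.1 The Estimator

Split the data into a pilot half and a main half, giving any odd trajectory to the main half. In the formulas below, $n$ is the size of the half in use and $N(s)$ counts its visits to $s$.

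From the pilot half, compute backward

$$\widetilde V(s)=\frac1{N(s)}\sum_{i:\,s_t^i=s}\rho_t^i\big(r_t^i+\widetilde V(s_{t+1}^i)\big),\qquad \widehat V=\min\{1,\widetilde V\},$$

with $\widetilde V=0$ at terminal and unvisited states. From the main half, set $\widehat w=1/n$ on $\mathcal S_1$ and compute forward, at visited states,

$$\widehat w(s)=\frac1{N(s)}\sum_{i:\,s_{t+1}^i=s}\widehat w(s_t^i)\rho_t^i. \tag{1}$$

The estimate is

$$V_{\rm MDR}=\sum_{t=1}^H\sum_{i=1}^n\widehat w(s_t^i)\Big(\widehat V(s_t^i)+\rho_t^i\big(r_t^i-\widehat V(s_t^i)\big)\Big). \tag{2}$$

Replacing $\widehat w(s_t^i)$ by $\rho^i_{1:t-1}/n$ gives the DR estimator of Jiang and Li with an action-independent baseline. Recursion (1) makes trajectories share their weights whenever they meet.

### 4.2 Variance Analysis

**Theorem 1.** *$V_{\rm MDR}$ is unbiased. On $\mathcal M(S,H,C,\tau)$, for every $n\ge1$,*

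$$\mathrm{Var}[V_{\rm MDR}]\lesssim \frac Cn+\frac{C^2\bar S\,\tau^{H-2}}{n^2}.$$

The proof is in Appendix B. The second term comes from trajectories that pass through rare states without meeting any other trajectory.

### 4.3 Confidence Intervals

Those trajectories can dominate the variance while seldom appearing in the data. The next result bounds the typical error without reference to $\tau$.

**Theorem 2.** *On $\mathcal M(S,H,C,\infty)$, for every $n\ge1$ and $x>0$,*

$$\Pr\big(|V_{\rm MDR}-v|>x\big)\lesssim\frac{\sqrt{C/n}+\Delta}{x}.$$

*The bound remains valid if $\bar S$ is replaced by any larger number.*

The proof is in Appendix C. It yields a confidence interval of level $1-\delta$ and width $O((\sqrt{C/n}+\Delta)/\delta)$.

### 4.4 An Extension

Let $V_{\rm med}$ be the median of $V_{\rm MDR}$ over five disjoint groups of $\lfloor n/5\rfloor$ trajectories, projected onto $[0,1]$. For $n<5$, set $V_{\rm med}=0$.

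**Proposition 1.** *On $\mathcal M(S,H,C,\infty)$,*

$$\mathbb E(V_{\rm med}-v)^2\lesssim\min\{1,\ C/n+\Delta^2\}.$$

*Proof.* The case $n<5$ is trivial. Otherwise, by Theorem 2, each group errs by more than $x$ with probability at most $a/x$, where $a\lesssim\sqrt{C/n}+\Delta$. The median does so only if three groups do, which has probability at most $10(a/x)^3$. Integrating gives mean squared error at most $21a^2$. The projection also bounds it by 1. ∎

## 5. Hardness of Off-policy Value Evaluation

We now show that the terms added to $C/n$ in Section 4 are necessary. In this section $S\ge5$. Let $\mathcal R_n$ be the minimax mean squared error over $\mathcal M(S,H,C,\tau)$, and let $\mathcal V_n$ be the same quantity restricted to unbiased estimators.

**Theorem 3.** *For every $n\ge1$,*

$$\mathcal V_n\gtrsim\frac Cn+\frac{C^2\bar S\,\tau^{H-2}}{n^2}.$$

**Theorem 4.** *Let $n\ge1$.*

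*(a) If $\tau\ge6\bar S^{1/H}$, then*

$$\mathcal R_n\gtrsim\min\Big\{1,\frac Cn+\Delta_0^2\Big\},\qquad \Delta_0=\frac{C\bar S}{n\,\big((2H\bar S)^{1/H}-1\big)}.$$

*(b) If $\tau\le(\bar S/H)^{1/H}$, then*

$$\mathcal R_n\gtrsim\frac Cn+\frac{C^2\bar S\,\tau^{H-2}}{Hn^2}.$$

**Observation 1.** *Theorems 1 and 3 match for all parameters. If $\tau\ge6\bar S^{1/H}$ and $H\le S^k$ for some $k\ge1$, then $\mathcal R_n$ is of order $\min\{1,C/n+\Delta^2\}$, with constants depending only on $k$.*

*Proof.* Only the second claim needs an argument. If $\bar S=n\le H$, then $\Delta_0\gtrsim1$ and both bounds are of constant order. Otherwise $H\le\bar S^k$. Put $a=\log(2\bar S)/H$ and $a'=(\log H)/H\le\min\{1/e,ka\}$. Then

$$e^{a+a'}-1\le2(e^a-1)+2a'\le2(1+k)(e^a-1),$$

so $\Delta\le2(1+k)\Delta_0$. ∎

**Implication.** Under the conditions of Observation 1, the minimax root mean squared error is of order $\min\{1,\sqrt{C/n}+\Delta\}$, where

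$$\Delta\asymp\begin{cases}C\bar S^{1-1/H}/n,&H\le\log(2\bar S),\\[2pt] CH\bar S/(n\log(2\bar S)),&H\ge\log(2\bar S).\end{cases}$$

For $n\ge S$, the DAG term $\sqrt{C/n}$ dominates only once $n\gtrsim CS^{2-2/H}$ in the first regime, or $n\gtrsim C(HS/\log S)^2$ in the second. For $S=\infty$, the error is of order $\min\{1,Cn^{-1/H}\}$.

The results also quantify the cost of unbiasedness. With $S=5$, $C=\tau=2$ and $n\ge5$, we have $\mathcal V_n\asymp1/n+2^H/n^2$, whereas $\mathcal R_n\lesssim1/n+H^2/n^2$. In the regime of Theorem 4(b), bias saves at most a factor of order $H$.

**Preliminaries for the proofs.** All hard problems have two actions, *go* and *stray*, and $\pi_1$ always goes. Put

$$K=\min\{\lfloor(S-3)/2\rfloor,\ n\},\qquad\text{so that}\qquad \bar S/6\le K\le\bar S.$$

We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Suppose two mixtures of problems have constant values $v_0$ and $v_1$, and their data laws are within total variation distance $1/2$. Then every estimator has mean squared error at least $(v_1-v_0)^2/8$ on some problem in the mixtures.

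The terms $C/n$ come from a one-step problem. Take one initial state where $\pi_0$ goes with probability $1/C$. Going there pays a Bernoulli($\theta$) reward. All other rewards are zero, later layers have one state, and the policies agree there. The Fisher information at $\theta=1/2$ is $4n/C$, so $\mathcal V_n\ge C/(4n)$. Le Cam's method with $\theta=\frac12\pm\frac18\min\{1,\sqrt{C/n}\}$ gives $\mathcal R_n\gtrsim\min\{1,C/n\}$.

### Proof of Theorem 3

It suffices to treat finite $\tau$.

**1) The problem.** The first layer contains states $x_i,y_i$ for $i\le K$ and a sink. Each $x_i$ has initial probability $q=C/(8n\tau)$, and each $y_i$ has initial probability $\lambda=1/(4n)$. The sink has the remaining probability, which is at least $5/8$.

Layers $2,\dots,H$ contain the absorbing sink and one state for each of $K$ lanes. Lane $i$ is entered by going at $x_i$ or by straying at $y_i$. The other action at these two states leads to the sink. Within a lane, both actions stay in the lane. The only reward is a Bernoulli($1/2$) payment for going in a lane at step $H$.

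The behavior policy goes with probability $1/C$ at $x_i$, $1/2$ at $y_i$, $1/\tau$ in the lanes, and 1 at the sink. In a lane, $P_1(s,\text{go})=q$ and $P_0(s,\text{go})\ge\lambda/(2\tau)=q/C$. The remaining conditions of Definition 1 are immediate.

**2) What unbiasedness forces.** Let $T$ be unbiased. Averaging over its internal randomness does not increase its variance, so assume it is deterministic. Let $E_i$ be the event that exactly one trajectory starts in $\{x_i,y_i\}$, and that this trajectory starts at $x_i$ and always goes. With $\beta=1/(C\tau^{H-1})$,

$$\Pr(E_i)=nq\beta(1-q-\lambda)^{n-1}\ge\tfrac58nq\beta.$$

Let $T_r$ be the mean of $T$ given $E_i$ and given that this trajectory receives reward $r\in\{0,1\}$.

Now modify the MDP. Give $x_i$ initial probability $\alpha$, give $y_i$ probability zero, and rescale the other initial probabilities proportionally. Let straying in lane $i$ lead to the sink, and fix that lane's payment at $r$. The law of the data given $E_i$ and the reward is unchanged.

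Changing $r$ from 0 to 1 raises the value of the modified MDP by $\alpha$. Since the sample space is finite, it raises $\mathbb ET$ by $n\alpha\beta(T_1-T_0)+O(\alpha^2)$. Letting $\alpha\to0$ gives $T_1-T_0=1/(n\beta)$.

**3) The variance.** Return to the original MDP. Let $\zeta_i=\mathbf 1_{E_i}(2r-1)$, where $r$ is the reward of the trajectory in $E_i$. These variables are centered and orthogonal, because the payments are independent fair bits. Moreover, $\mathbb E\zeta_i^2=\Pr(E_i)$ and $\mathbb E[T\zeta_i]=\Pr(E_i)/(2n\beta)$. Bessel's inequality gives

$$\mathrm{Var}[T]\ge\sum_{i=1}^K\frac{\Pr(E_i)}{4n^2\beta^2}\ge\frac{5KC^2\tau^{H-2}}{256\,n^2}.\qquad∎$$

### Proof of Theorem 4

We hide the value in the parity of the transitions along a lane. It stays hidden until every transition of some lane has been observed, possibly by different trajectories.

**1) The problems.** Choose integers $L\ge2$ and $J\ge1$ with $JL\le H$. Choose positive numbers $p,\lambda$ with

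$$\frac1\tau\le p\le\frac12,\qquad \lambda\le\frac1{8n},\qquad JKq\le\frac1{256},\quad\text{where } q=\frac{C\lambda p}{32}. \tag{3}$$

The first $JL$ layers form $J$ consecutive stages of length $L$. Call the first layer of a stage *opening* and its other layers *inner*. Each layer has a hub, two absorbing flags $f_0,f_1$, and lane states $(i,z)$ for $i\le K$ and $z\in\{0,1\}$. The only reward is $r_H=\mathbf 1\{s_{H+1}=f_1\}$.

Given bits $e_{t,i}$, the transitions are as follows.

- Going at the hub, when the next layer is opening, leads to each $(i,0)$ with probability $q$ and otherwise to the hub. The initial state has this same law.
- Straying at the hub or in a lane, when the next layer is inner, leads to each $(i,z)$ with probability $\lambda/2$ and otherwise to the hub.
- Going at $(i,z)$ in layer $t$ of a stage leads to $(i,z\oplus e_{t,i})$. At the last layer of the stage, it leads instead to $f_{z\oplus e_{t,i}}$.
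- All other moves from non-flag states lead to the hub.

The behavior policy goes with probability $7/8$ at the hub and 1 at the flags. In the lanes it goes with probability $2/C$ at opening layers and $p$ elsewhere.

**2) Coverage.** All action ratios are at most $\tau$. Let $G_t$ be the behavior probability of being in a given lane at step $t$ and going. At opening layers, $G_t\le2q/C\le\lambda p$. At inner layers, $G_t\le p(G_{t-1}+\lambda)$. Hence $G_t\le2\lambda p$ throughout.

It follows that the lanes together hold behavior mass at most $\max\{Kq,2K\lambda\}\le1/4$. The flags hold at most $2JK\lambda p=64JKq/C\le1/8$. The hub therefore holds at least $5/8$, and

$$P_0(\text{hub},\text{go})\ge\tfrac12,\qquad P_0(\text{hub},\text{stray})\ge\tfrac1{16}.$$

This gives coverage at the hub. Each lane state has target mass at most $q$. At an opening layer the target visits only $z=0$, where $P_0((i,0),\text{go})\ge(q/2)(2/C)=q/C$. At an inner layer, $P_0((i,z),\text{go})\ge\lambda p/32=q/C$ for both values of $z$.

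After $j$ completed stages, each flag consequently has behavior mass at least $jKq/C$ and target mass at most $jKq$. Thus every choice of bits gives a member of the class.

**3) Two mixtures.** For $\chi\in\{0,1\}$, draw the bits uniformly, subject to their having parity $\chi$ along every lane in every stage. A target trajectory that enters a lane ends at $f_\chi$. The two values are therefore

$$v_0=0,\qquad v_1=1-(1-Kq)^J\ge JKq/2.$$

Define the *skeleton* of the data by erasing rewards, coordinates $z$, and the distinction between the two flags. Its law does not depend on the bits. Call $e_{t,i}$ *used* if some trajectory goes in lane $i$ at step $t$. The data are determined by the skeleton, the independent fair coordinates $z$ drawn after straying, and the used bits.

Let $Z$ count the go actions taken at the last layer of a stage in a lane whose earlier bits in that stage are all used. This is a function of the skeleton. If $Z=0$, the used bits are independent and fair under both mixtures. The total variation distance between the mixtures is thus at most $\mathbb EZ$.

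**4) Counting complete observations.** To each action counted by $Z$, attach trajectory indices $(j_1,\dots,j_L)$ by working backward from the trajectory $j_L$ that took it. Keep the same index if that trajectory also went in this lane at the previous step. Otherwise choose another trajectory that did.

Fix a stage, a lane and an index sequence, and expose the layers in order. The first go has probability at most $\lambda p$. A repeated index goes again with conditional probability $p$. A new index did not go in this lane at the previous step, so it must enter by straying and then go. This has conditional probability at most $\lambda p$. Summing over sequences gives

$$\mathbb EZ\le JK\,n\lambda p\,(p+n\lambda p)^{L-1}. \tag{4}$$

**5) Part (a).** Let $\ell=\log(2H\bar S)>1$, and choose

$$L=\min\{H,\lceil\ell\rceil\},\quad J=\lfloor H/L\rfloor,\quad p=\tfrac12(JK)^{-1/L},\quad \lambda=\tfrac18\min\Big\{\frac1n,\frac1{JKCp}\Big\}.$$

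Since $1/p\le2\max\{e,\bar S^{1/H}\}\le\tau$, conditions (3) hold. By (4), $\mathbb EZ\le1/16$. Le Cam's method gives

$$\sqrt{\mathcal R_n}\gtrsim JKq\gtrsim\min\{1,\ C(JK)^{1-1/L}/n\}.$$

If $L=H$, then $J=1$ and $\ell/H\ge1/2$. Hence $\Delta_0\lesssim C\bar S^{1-1/H}/n\lesssim CK^{1-1/H}/n$.

Otherwise $(JK)^{-1/L}\ge1/e$ and $J\ge H/(4\ell)$, while $\Delta_0\le C\bar SH/(n\ell)$. In both cases $\sqrt{\mathcal R_n}\gtrsim\min\{1,\Delta_0\}$.

**6) Part (b).** Take $J=1$, $L=H$, $p=1/\tau$ and $\lambda=1/(8nH)$. Conditions (3) hold because $C\le\tau$. Let the final go in a lane reach its intended flag with probability $\frac12+\theta$ and the other flag otherwise, where

$$\theta^2=\frac{H\tau^H}{16\bar S}\le\frac1{16}.$$

Coverage is unaffected, and the two values now differ by $2\theta Kq$.

Reveal the skeleton, the coordinates drawn after straying, and the used bits before step $H$. Their joint law does not depend on $\chi$. Given them, different lanes have independent final outcomes. In a lane with an unused earlier bit, $e_{H,i}$ is fair under both mixtures. In the other lanes, each final go yields an independent Bernoulli($\frac12\pm\theta$) outcome, which contributes at most $16\theta^2$ to the Kullback–Leibler divergence.

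By (4), $\mathbb EZ\le\bar S/(4H\tau^H)$, so the divergence is at most $16\theta^2\,\mathbb EZ\le1/4$. Pinsker's inequality and Le Cam's method give

$$\mathcal R_n\gtrsim\theta^2K^2q^2\gtrsim\frac{C^2\bar S\tau^{H-2}}{Hn^2}.$$

Here $n\ge\bar S\ge C$, so the one-step problem supplies the term $C/n$. ∎

## 6. Conclusions

We determined the minimax variance of unbiased off-policy value estimation for all $n$, $S\ge5$, $H\ge2$ and $2\le C\le\tau$. We also determined the minimax error of arbitrary estimators for unrestricted action ratios and horizons polynomial in $S$.

Some gaps remain for biased estimators. When $H$ is superpolynomial in $S$, our mean squared error bounds differ by a factor of order at most $(\log H/\log S)^2$. In the regime of Theorem 4(b), they differ by a factor of order $H\le\log_2\bar S$. We do not claim a matching bound between the two thresholds on $\tau$ in Theorem 4, which lie within a factor 9 of each other. The case $\tau<C$ is also left open.

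## Appendix A. Error Decomposition and the Pilot Estimate

In the appendices, $n$ is the size of the half in use, which changes the bounds only by constant factors. About $\bar S$ we use only that $\bar S\ge\min\{S,n\}$. Define

$$b=\frac Cn,\quad \varepsilon=b\bar S,\quad m(s)=nP_0(s),\quad w(s)=\frac{P_1(s)}{m(s)},\quad \kappa(s)=\max_a\frac{\pi_1(a|s)}{\pi_0(a|s)}\ge1.$$

States and actions with zero behavior probability are ignored. Coverage and counting give

$$w(s)\kappa(s)\le b,\qquad \sum_{s\in\mathcal S_t}\Pr(N(s)>0)\le\sum_{s\in\mathcal S_t}\min\{1,m(s)\}\le\bar S. \tag{5}$$

Chernoff's bound gives

$$m(s)\Pr\big(N(s)<m(s)/2\big)\le m(s)e^{-m(s)/8}\le3\min\{1,m(s)\}. \tag{6}$$

By Bayes' rule,

$$\mathbb E[w(s_t)\rho_t\mid s_{t+1}]=w(s_{t+1}). \tag{7}$$

Let $\Sigma_t=(s_t^1,\dots,s_t^n)$. Given $\Sigma_t$, the moves at step $t$ are independent of the past. Induction with (7) therefore shows that

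$$\mathbb E[\widehat w(s_t^i)\mid\Sigma_t]=w(s_t^i). \tag{8}$$

The same holds if recursion (1) is started from $w$ at a later layer.

Define the residuals

$$\xi_t^i=\rho_t^i\big(r_t^i+V(s_{t+1}^i)\big)-V(s_t^i)-(\rho_t^i-1)\widehat V(s_t^i).$$

By (1), $\sum_i\widehat w(s_t^i)\rho_t^iV(s_{t+1}^i)=\sum_i\widehat w(s_{t+1}^i)V(s_{t+1}^i)$. Telescoping in (2) gives

$$V_{\rm MDR}-v=\frac1n\sum_i\big(V(s_1^i)-v\big)+\sum_{t,i}\widehat w(s_t^i)\xi_t^i. \tag{9}$$

Condition on the pilot, and reveal the moves in lexicographic order of $(t,i)$. The weights are predictable and the residuals are martingale differences. Their conditional variances are at most $\kappa(s_t^i)g(s_t^i)$, where

$$g(s)=\mathbb E_{\pi_1}\big[(r_t+V(s_{t+1})-\widehat V(s))^2\mid s_t=s\big].$$

Only states with $P_1(s)>0$ receive positive weight, and $g\le1$ at those states.

**Lemma 1.** *With the expectation taken over the pilot,*

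$$\mathbb E\sum_{t\le H}\sum_{s\in\mathcal S_t}P_1(s)g(s)\lesssim1+H^2\varepsilon.$$

*Proof.* We have $g(s)=\mathrm{Var}_{\pi_1}(r_t+V(s_{t+1})\mid s_t=s)+(V(s)-\widehat V(s))^2$. The first terms contribute at most the variance of the target return, which is at most 1. It suffices to prove, for each $t$,

$$\sum_{s\in\mathcal S_t}P_1(s)\,\mathbb E(\widehat V(s)-V(s))^2\le11H\varepsilon. \tag{10}$$

If the pilot is empty, then $\varepsilon\ge1$ for the main half and the lemma is trivial. Otherwise, work in the pilot half. Since $P_1(s)\le b\,m(s)$, the events $N(s)<m(s)/2$ contribute at most $3\varepsilon$ to (10), by (5) and (6).

Now take a visited $s\in\mathcal S_t$ with $P_1(s)>0$, and condition on $\Sigma_t$. Let $w^s$ be the output of (1) started at layer $t$ with weight $1/N(s)$ at $s$ and zero elsewhere. The total mass $T_u=\sum_iw^s(s_u^i)$ is a martingale with $T_t=1$. Also,

$$\widetilde V(s)-V(s)=\sum_{u\ge t}\sum_iw^s(s_u^i)\big[\rho_u^i(r_u^i+V(s_{u+1}^i))-V(s_u^i)\big]$$

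is the final value of a martingale. At step $u$, each of these two martingales has conditional variance at most

$$\sum_iw^s(s_u^i)^2\kappa(s_u^i)\le T_u\sum_{y\in\mathcal S_u:\,N(y)>0}w^s(y)\kappa(y).$$

Stop both when $T_u$ first exceeds 2. The probability of stopping is at most the variance of the stopped mass. If stopping occurs, we use $(\widehat V(s)-V(s))^2\le1$. If it does not, this squared error is at most the square of the stopped error martingale. Hence

$$\mathbb E\big[(\widehat V(s)-V(s))^2\mid\Sigma_t\big]\le4\,\mathbb E\Big[\sum_{u=t}^H\sum_{y\in\mathcal S_u:\,N(y)>0}w^s(y)\kappa(y)\,\Big|\,\Sigma_t\Big].$$

Multiply by $P_1(s)\mathbf 1\{N(s)\ge m(s)/2\}\le2N(s)w(s)$ and sum over $s$. By linearity, $\sum_sN(s)w(s)w^s$ is recursion (1) started from $w$. So (8) and (5) bound the expected total by $8H\varepsilon$. This proves (10). ∎

## Appendix B. Proof of Theorem 1

Unbiasedness follows from (9), which does not use coverage. Put $D(s)=N(s)\widehat w(s)$, and interpret $D$ and $D^2/N$ as zero at unvisited states. Given the pilot,

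$$\mathrm{Var}[V_{\rm MDR}]\le\frac1n+\sum_{t\le H}\sum_{s\in\mathcal S_t}g(s)\,\kappa(s)\,\mathbb E\frac{D(s)^2}{N(s)}. \tag{11}$$

The first layer contributes at most $b$. Fix $s\in\mathcal S_t$ with $t\ge2$. Since $\rho_1\le C$, we have $\widehat w(s)\le B_t:=b\tau^{t-2}$.

The variable $D(s)$ is estimator (2) for the reward $r_{t-1}=\mathbf 1\{s_t=s\}$ with $\widehat V=0$. Its mean is thus $P_1(s)$. For this reward, $g(y)$ is at most the target probability of reaching $s$ from $y$. On layer $u$ we have $\widehat w\kappa\le b\tau^{u-1}$. Therefore (8) and (9) give

$$\mathrm{Var}[D(s)]\le P_1(s)\Big(\frac1n+\sum_{u<t}b\tau^{u-1}\Big)\le3B_tP_1(s).$$

Omit the argument $s$, and split according to whether $N\ge m/2$. Using (5), (6) and (8),

$$\kappa\,\mathbb E\frac{D^2}N\le\frac{2\kappa}m\big(P_1^2+3B_tP_1\big)+\kappa B_tw\,\mathbb E\big[N\mathbf 1\{N<m/2\}\big]\le2bP_1+8bB_t.$$

We also have $\kappa\,\mathbb E[D^2/N]\le\kappa B_tP_1\le bB_tm$. Together these imply

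$$\kappa\,\mathbb E[D^2/N]\le2bP_1+8bB_t\min\{1,m\}.$$

Insert this in (11) and average over the pilot. By Lemma 1 and (5),

$$\mathrm{Var}[V_{\rm MDR}]\lesssim b+b\varepsilon H^2+b\varepsilon\tau^{H-2}.$$

Finally, $H^2\le5\cdot2^{H-2}\le5\tau^{H-2}$. ∎

## Appendix C. Proof of Theorem 2

We expand the weights over paths stitched from different trajectories. Paths that meet enough other trajectories are controlled through their variance, and the rest through their total weight.

### C.1 Stitched Paths

A *path* of length $t$ is an index sequence $I=(i_1,\dots,i_t)$ with $s_u^{i_{u-1}}=s_u^{i_u}$ for $2\le u\le t$. Its states are $\gamma_u=s_u^{i_u}$, and its weight is

$$a(I)=\frac1n\prod_{u=2}^t\frac{\rho_{u-1}^{i_{u-1}}}{N(\gamma_u)}.$$

Unrolling (1) gives $\widehat w(s_t^i)=\sum_{I:\,i_t=i}a(I)$. For a path of positive weight, define

$$c_u=\frac{b}{N(\gamma_u)w(\gamma_u)}\quad(u\ge2),\qquad \Pi_t=\prod_{u=2}^t(1+c_u),$$

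with $c_1=0$ and $\Pi_0=\Pi_1=1$.

Let $\mathcal E_t$ record the multiset of initial states and the multiset of observed triples $(s_u,a_u,s_{u+1})$ with $u<t$. It determines $N$ and $\widehat w$ through layer $t$. Let $\mathbb Q$ be the law under which trajectory 1 follows $\pi_1$ and the others independently follow $\pi_0$. Under $\mathbb Q$, the quantities $c_u$ and $\Pi_t$ refer to trajectory 1.

**Lemma 2.** *For every nonnegative function $F$, with the sum taken over paths of length $t$,*

$$\mathbb E\sum_Ia(I)F(\gamma_{1:t},\mathcal E_t)=\mathbb E_{\mathbb Q}F(s^1_{1:t},\mathcal E_t).$$

*Proof.* Relabel the trajectories uniformly at random. Then, for $u=2,\dots,t$, uniformly permute the continuations of the trajectories that share a state at step $u$. These operations leave $\mathcal E_t$ unchanged. By the Markov property, they also preserve the law of the data.

Given the original data, the new first trajectory follows $I$ with probability $n^{-1}\prod_{u=2}^tN(\gamma_u)^{-1}$. The left side therefore equals $\mathbb E[\rho^1_{1:t-1}F(s^1_{1:t},\mathcal E_t)]$. A change of measure gives the right side. ∎

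### C.2 Weights Along the Target Trajectory

Put $U_t=\widehat w(s_t^1)/w(s_t^1)$, which is positive $\mathbb Q$-almost surely.

**Lemma 3.** *We have $\mathbb E_{\mathbb Q}c_t\le\varepsilon$. For every $M\ge1$ and every fixed $f:\mathcal S_t\to[0,1]$,*

$$\mathbb E_{\mathbb Q}\big[U_tf(s_t^1)\mathbf 1\{\Pi_{t-1}\le M\}\big]\le e^2\,\mathbb E_{\pi_1}f(s_t)+Mt\varepsilon.$$

*Proof.* Given $s_t^1=s$, the count $N(s)$ is distributed as $1+\mathrm{Bin}(n-1,P_0(s))$. Its expected reciprocal is

$$\frac{1-(1-P_0(s))^n}{m(s)}\le\frac{\min\{1,m(s)\}}{m(s)}.$$

The first claim now follows from (5).

Let $\Gamma$ denote all of trajectory 1. We show by induction that, for every $i$,

$$\mathbb E_{\mathbb Q}\big[\widehat w(s_t^i)/\Pi_t\mid\Gamma,\Sigma_t\big]\le w(s_t^i). \tag{12}$$

Equality holds at $t=1$. Given $(\Gamma,\Sigma_t)$, the other trajectories' next moves are independent of the past. So (12) remains true when we also condition on those moves. Multiply by $\rho_t^i$, and then condition only on $(\Gamma,\Sigma_{t+1})$. By (7) and (5),

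$$\mathbb E_{\mathbb Q}\big[\widehat w(s_t^i)\rho_t^i/\Pi_t\mid\Gamma,\Sigma_{t+1}\big]\le\begin{cases}w(s_{t+1}^i),&i\ne1,\\ b,&i=1.\end{cases}$$

Average over the trajectories arriving at a state $s$. The result is at most $w(s)$ if $s\ne s_{t+1}^1$. If $s=s_{t+1}^1$, it is at most $w(s)+b/N(s)=w(s)(1+c_{t+1})$. The factor $1+c_{t+1}\ge1$ is determined by $\Sigma_{t+1}$, so dividing by it completes the induction.

Let $X=U_t/\Pi_{t-1}$. By (12), $\mathbb E_{\mathbb Q}X\le\mathbb E_{\mathbb Q}(1+c_t)\le1+\varepsilon$. By Lemma 2,

$$\mathbb E_{\mathbb Q}[1/U_t]\le\mathbb E\sum_iw(s_t^i)=1.$$

Pointwise, $X+1/U_t\ge2\Pi_{t-1}^{-1/2}\ge2-\log\Pi_t$. Thus $X+1/U_t-2+\log\Pi_t$ is always nonnegative, and it is at least $X$ when $\Pi_t>e^2$. Since $\mathbb E_{\mathbb Q}\log\Pi_t\le(t-1)\varepsilon$, we obtain

$$\mathbb E_{\mathbb Q}\big[X\mathbf 1\{\Pi_t>e^2\}\big]\le t\varepsilon.$$

Finally,

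$$U_t\mathbf 1\{\Pi_{t-1}\le M\}\le e^2\,U_t/\Pi_t+MX\mathbf 1\{\Pi_t>e^2\}.$$

Multiply by $f(s_t^1)$, take expectations, and apply (12) to the first term. ∎

### C.3 Completing the Proof

Set $\eta=(2\bar S)^{1/H}-1$, so that $\Delta=\varepsilon/\eta$, and take $M=(1+\eta/2)^{H-2}$. One term of the binomial expansion gives

$$2\bar S=\big((1+\eta/2)+\eta/2\big)^H\ge\binom H2\frac{\eta^2}4M\ge\frac{H^2\eta^2M}{16}.$$

Hence

$$bMH^2\varepsilon\le32\Delta^2. \tag{13}$$

Let $h_t^i$ be the total weight of paths of length $t$ with $i_t=i$ and $\Pi_{t-1}>M$. It is predictable and lies in $[0,\widehat w(s_t^i)]$. The first sum in (9) has variance at most $1/n$. We split the second sum into two parts.

**Paths below the threshold.** By orthogonality, Lemma 2 and (5),

$$\mathbb E\Big(\sum_{t,i}(\widehat w(s_t^i)-h_t^i)\xi_t^i\Big)^2\le\sum_{t,i}\mathbb E\big[(\widehat w(s_t^i)-h_t^i)\,(\widehat w\kappa g)(s_t^i)\big]\le b\sum_t\mathbb E_{\mathbb Q}\big[U_tg(s_t^1)\mathbf 1\{\Pi_{t-1}\le M\}\big].$$

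Apply Lemma 3 given the pilot, and then Lemma 1. The bound becomes $O(b+bMH^2\varepsilon)$, which is $O(b+\Delta^2)$ by (13).

**Paths above the threshold.** For $2\le t\le H$, let $\Lambda_t$ be the total weight of paths of length $t$ with $\Pi_{t-2}\le M<\Pi_{t-1}$. Put $\Lambda=\sum_t\Lambda_t$. Since $\Pi_t$ is nondecreasing, Lemma 2 gives $\mathbb E\Lambda=\mathbb Q(\Pi_{H-1}>M)$.

This probability is zero when $H=2$. For $H\ge3$, the arithmetic-geometric mean inequality gives

$$0\le\Pi_{H-1}^{1/(H-2)}-1\le\frac1{H-2}\sum_{u=2}^{H-1}c_u.$$

Markov's inequality and Lemma 3 then yield $\mathbb E\Lambda\le\varepsilon/(\eta/2)=2\Delta$.

For $t<H$ and any $f$ with values in $[0,1]$, the definition of the path weights implies

$$0\le\sum_ih_{t+1}^if(s_{t+1}^i)-\sum_ih_t^i\rho_t^if(s_{t+1}^i)\le\Lambda_{t+1}. \tag{14}$$

Consider the centered martingale sums

$$A_1=\sum_{t,i}h_t^i\big[\rho_t^i(r_t^i+V(s_{t+1}^i))-V(s_t^i)\big],\qquad A_2=\sum_{t,i}h_t^i(\rho_t^i-1).$$

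Telescope (14) with $f=V$ and with $f=1$, using $h_1^i=0$. This shows that $A_1\ge-\Lambda$ and $A_2\ge-\Lambda$. As both have mean zero, $\mathbb E|A_j|\le2\,\mathbb E\Lambda\le4\Delta$ for $j=1,2$.

Now $\sum_{t,i}h_t^i\xi_t^i=A_1-A_3$, where

$$A_3=\sum_{t,i}h_t^i(\rho_t^i-1)\widehat V(s_t^i).$$

We use the inequality of Burkholder (1979). If the increments of a finite martingale with final value $A$ are multiplied by predictable numbers in $[-1,1]$, then the new final value $A'$ satisfies $\Pr(|A'|\ge x)\le2\,\mathbb E|A|/x$. Applying this to $A_2$ gives $\Pr(|A_3|\ge x)\le8\Delta/x$.

We have written (9) as a sum of four terms: the initial-state term, the part below the threshold, $A_1$, and $-A_3$. Each exceeds $x/4$ in absolute value with probability $O((\sqrt b+\Delta)/x)$. A union bound proves the theorem. ∎

## References

- Burkholder, D. L. (1979). A sharp inequality for martingale transforms. *Annals of Probability* 7, 858–863.
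- Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.
- Duan, Y., Jia, Z., Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Jia, Z., Rakhlin, A., Sekhari, A., Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Jiang, N., Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*. arXiv:1511.03722.
- Kallus, N., Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.
- Li, L., Munos, R., Szepesvári, C. (2015). Toward minimax off-policy value estimation. *AISTATS*.
- Lyons, R., Pemantle, R., Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability* 23.
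- Ma, C., Zhu, B., Jiao, J., Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.
- Rowland, M., et al. (2020). Conditional importance sampling for off-policy learning. *AISTATS*.
- Tan, J., Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Y.-X., Agarwal, A., Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Xie, T., Ma, Y., Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
- Yin, M., Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.
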